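# A SHORT PROOF OF SPECTRUM CONFINEMENT FOR CORRELATED NOISE MATRICES WITH FINITE FOURTH MOMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The array processing methods of Vinogradova, Couillet, and Hachem rest on a theorem of Bai and Silverstein about the matrix $WRW^*$. Here $W$ is a normalized corner of a centered i.i.d. array with finite fourth moment and proportional dimensions, and the spectrum of $R$ converges both in distribution and, as a set, to the limiting support. The theorem identifies the limiting eigenvalue distribution and excludes eigenvalues away from its support. This paper gives a short self-contained proof. A crude first order estimate, the removal of one row, and Hölder's inequality show that every moment of the resolvent stays bounded outside the support. For Gaussian ARMA noise and non-aliased sources, the consistency of their detector, power estimator, and localization function then follows from one Schur complement.

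**Index Terms**— Random matrix theory, correlated noise, outliers, resolvent moments, source detection.

## 1. INTRODUCTION

Consider an $N\times T$ noise matrix $V_T=W_TR_T^{1/2}$, where $W_T$ has i.i.d. entries, $R_T$ describes the correlation in time, and $N/T\to c>0$. An isolated sample eigenvalue can be attributed to a source only if the noise produces none. Theorem 1 of [1] provides this guarantee when the entries have a finite fourth moment and $R_T$ has no outliers of its own. The five propositions of [1] are built on it.

The limiting distribution in that theorem comes from [2], [3]. The absence of outliers is the hard part and is due to Bai and Silverstein [4]. (They also allow outliers in $R_T$, a case excluded in [1] and here.) Their proof first invokes the combinatorial bound on $\|W_T\|$ of [5]. It then estimates the empirical Stieltjes transform to within $o(1/(N\Im z))$, the precision at which one eigenvalue becomes visible. This takes a preliminary rate of convergence, a refined martingale analysis, and a separate expansion of the bias. The extension [6] uses a similar strategy.

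Other routes are now available. Local laws and related resolvent estimates [7]–[10] give finer information under stronger moment or concentration assumptions. One can also compare a Gaussian matrix with a free operator [11] and then apply a universality theorem [12], [13]. The barrier method of [14] is elementary, but it concerns the extreme eigenvalues for identity covariance.

The proof below needs no a priori bound of constant order on $\|W_T\|$, no second order expansion, and no comparison model. We remove a single row and use only the usual first order estimate, with an error $T^{-1/6}(\Im z)^{-4}$. The main step is Lemma 5. It shows that if a resolvent moment $\sigma^2$ diverged outside the support, it would satisfy $\sigma^2=\kappa\sigma^2+o(\sigma^2)$ with $\kappa<1$. Apart from textbook analysis, the only quoted tools are the scalar inequalities of Rosenthal and McDiarmid.

We have not found the argument of Lemma 5 elsewhere. The surrounding ingredients are known and are reproved here. Locating a spectrum through resolvent moments is an idea of [11], with a precursor in the last step of [4]. Lemmas 1 and 2 are variants of estimates in [3], [4], and Lemma 3 is due to Silverstein and Choi [15]. The continuity argument of Lemma 4 is customary for local laws [16]. Treating large entries as a sparse matrix comes from the heavy-tailed literature [17]. The results on sources were proved in [18], [19]; our derivation uses a block reduction as in [20] and a contour integral as in [21].

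Section 2 states the theorem and the signal model. Section 3 proves the theorem. Section 4 derives the five propositions of [1].

## 2. MAIN THEOREM AND SYSTEM MODEL

### 2.1. Main theorem

As in [4], let $(w_{n,t})_{n,t\ge1}$ be one infinite array of i.i.d. complex variables with zero mean, unit variance, and finite fourth moment. Set $W_T=T^{-1/2}[w_{n,t}]_{n,t=1}^{N,T}$, with $c_T=N/T\to c\in(0,\infty)$. Write $\mathbb C_+=\{z:\Im z>0\}$.

**Theorem 1.** *Let $R_T$ be deterministic nonnegative $T\times T$ matrices whose eigenvalue distributions $\nu_T$ converge weakly to a probability measure $\nu$. Assume that the Hausdorff distance between the spectrum of $R_T$ and $\operatorname{supp}(\nu)$ tends to zero. Let $V_T=W_TR_T^{1/2}$, and let $\lambda_{1,T}\ge\dots\ge\lambda_{N,T}$ be the eigenvalues of $V_TV_T^*$.*

*(i) For $z\in\mathbb C_+$, the equation*
$$m=\Big(-z+\int\frac{t}{1+cmt}\,\nu(dt)\Big)^{-1}\tag{1}$$
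*has a unique solution $\mathbf m(z)\in\mathbb C_+$. The function $\mathbf m$ is the Stieltjes transform of a compactly supported probability measure $\mu$. Almost surely (a.s.), the eigenvalue distribution of $V_TV_T^*$ converges weakly to $\mu$.*

*(ii) Almost surely, $\max_n\operatorname{dist}(\lambda_{n,T},\operatorname{supp}(\mu))\to0$. In particular, for every $[x_1,x_2]\subset\mathbb R\setminus\operatorname{supp}(\mu)$,*
$$\#\{n:\lambda_{n,T}\in[x_1,x_2]\}=0\quad\text{a.s. for all large }T.$$

The interval may contain zero. The theorem also gives $\lambda_{1,T}\to b:=\max\operatorname{supp}(\mu)$ a.s. Note that the hypotheses force $\operatorname{supp}(\nu)$ to be compact and $\sup_T\|R_T\|<\infty$.

### 2.2. System model

The following model of [1] is used only in Section 4. For a fixed number $K$ of sources, the array observes
$$Y_T=H_TP^{1/2}S_T^*+V_T.\tag{2}$$
Here $P=\operatorname{diag}(p_1,\dots,p_K)$ with $p_1\ge\dots\ge p_K>0$. The $T\times K$ matrix $\sqrt T S_T$ is independent of $W_T$ and has i.i.d. entries with zero mean, unit variance, and finite eighth moment. The columns of $H_T$ are $a_T(\theta_1),\dots,a_T(\theta_K)$, where
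$$a_T(\theta)=N^{-1/2}\big(e^{-2\pi i dn\sin\theta}\big)_{n=0}^{N-1}.$$
We assume that the sources are not aliased: $d(\sin\theta_k-\sin\theta_l)\notin\mathbb Z$ for $k\ne l$. This is implicit in [1], since otherwise two steering vectors coincide. Summing a geometric series gives $H_T^*H_T\to I_K$.

In this model the $w_{n,t}$ are standard complex Gaussian, and $R_T$ is the Toeplitz covariance matrix of a causal stationary ARMA process. Its spectral density $\mathcal S\not\equiv0$ is smooth and $1$-periodic. By Szegő's theorem [22], $\nu_T$ converges to the law $\nu$ of $\mathcal S(u)$ for $u$ uniform on $[0,1]$. Moreover, the spectrum of $R_T$ lies in $[\min\mathcal S,\max\mathcal S]=\operatorname{supp}(\nu)$. Theorem 1 therefore applies.

## 3. PROOF OF THE MAIN THEOREM

We usually drop the index $T$. Constants $C$ do not depend on $T$, and $\|\cdot\|_F$ is the Frobenius norm. We write $X=\mathcal O(a)$ if $\|X\|_{L^r}\le C_ra$ for every finite $r$.

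We use two inequalities, valid for $r\ge2$. Rosenthal's inequality [23] states that independent centered variables satisfy
$$\Big\|\sum X_j\Big\|_{L^r}\le C_r\Big(\sum\mathbb E|X_j|^2\Big)^{1/2}+C_r\Big(\sum\mathbb E|X_j|^r\Big)^{1/r}.$$
McDiarmid's inequality [24] gives $\|X-\mathbb EX\|_{L^r}\le C_ra\sqrt N$ when $X$ is a function of $N$ independent arguments and changing one argument changes $X$ by at most $a$.

### 3.1. Truncation

The fourth moment assumption gives $\sum_{n,t}\mathbb P(|w_{n,t}|^2>\varepsilon\max(n,t))<\infty$ for every $\varepsilon>0$. Hence the largest entry of $W$ tends to zero a.s.

Call an entry large if $|w_{n,t}|>T^{1/3}$. This has probability $O(T^{-4/3})$. The probability that some row or column has seven large entries is thus $O(T(T\cdot T^{-4/3})^7)=O(T^{-4/3})$, which is summable. A matrix with at most six nonzero entries in each row and column has norm at most six times its largest entry in modulus. Deleting the large entries therefore changes $W$ by $o(1)$ in norm, a.s.

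The truncated variables have mean $O(T^{-1})$, so centering them changes $W$ by $O(T^{-1/2})$ in norm. Their variance tends to one and can be absorbed into $R$ without affecting the hypotheses. The singular values of $V$ have moved by $o(1)$ uniformly, which affects neither conclusion of the theorem.

We may thus assume that, for each $T$, the $w_{n,t}$ are i.i.d., centered, of unit variance, with $\mathbb E|w_{n,t}|^4\le C$ and $|w_{n,t}|\le3T^{1/3}$.

### 3.2. Removal of one row

**Lemma 1.** *Let $r\ge2$. Let $\xi\in\mathbb C^n$ have independent centered entries of unit variance, with $\mathbb E|\xi_j|^4\le C$ and $\|\xi_j\|_{L^{2r}}\le\tau$. For deterministic $B$,*
$$\|\xi^*B\xi-\operatorname{Tr}B\|_{L^r}\le C_r(\tau n^{1/2}+\tau^2n^{1/r})\|B\|.$$

*Proof.* Let $\|B\|\le1$ and note that $\tau\ge1$. Rosenthal's inequality bounds the diagonal part by $C_r(n^{1/2}+\tau^2n^{1/r})$. Taking $B=I$ shows that $\|\xi\|$ has $L^r$ norm at most $C_r(n^{1/2}+\tau n^{1/(2r)})$.

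The off-diagonal part is the average of $4\sum_{j\in J,k\notin J}\bar\xi_jB_{jk}\xi_k$ over all subsets $J$. Rosenthal's inequality gives $\|\xi^*v\|_{L^r}\le C_r\tau\|v\|$ for deterministic $v$. Apply this conditionally on $(\xi_k)_{k\notin J}$, with $\|v\|\le\|\xi\|$. ∎

For our rows and $r\ge6$, the bound is $C_rT^{5/6}\|B\|$.

Let $M=VV^*$, let $e$ be the first basis vector of $\mathbb C^N$, and let $y=V^*e$. Then $\mathbb Eyy^*=R/T$. For $z\in\mathbb C_+$ put $\eta=\Im z$ and $Q=(M-z)^{-1}$. Let $Q_0$ be the resolvent of $M$ with its first row and column deleted, padded with zeros to size $N\times N$. Define
$$\beta=e^*Qe,\qquad m_T=\mathbb E\beta,\qquad\Gamma=I-V^*QV,\qquad\Gamma_0=I-V^*Q_0V.$$
The matrices $Q_0$, $Q_0V$, and $\Gamma_0$ depend only on the other rows, so they are independent of $y$.

Set $u=e-Q_0Vy$. Checking on $e$ and on $e^\perp$ gives $Q_0(M-z)=I-ue^*$, that is,
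$$Q-Q_0=u\,e^*Q.\tag{3}$$
Thus $Qe=\beta u$ and $V^*Qe=\beta\Gamma_0y$. Take the adjoint of the last identity at $\bar z$, and then apply it to $y$:
$$e^*QV=\beta\,y^*\Gamma_0,\qquad1+z\beta=\beta\,y^*\Gamma_0y.\tag{4}$$
Since $\Gamma=-z(V^*V-z)^{-1}$ and $\Im Q=\eta Q^*Q$, we also have
$$\|\Gamma\|\le|z|/\eta,\qquad\Im\Gamma=-\eta\,(QV)^*QV,\tag{5}$$
and likewise for $\Gamma_0,Q_0$. Finally, the rows are exchangeable. For bounded $f$ and deterministic $B$, this gives
$$T^{-1}\mathbb E\operatorname{Tr}\big(f(M)VBV^*\big)=c_T\,\mathbb E\big[e^*f(M)VBy\big].\tag{6}$$
Each part of Theorem 1 comes from one use of (6).

**Lemma 2.** *Let $D=(I+c_Tm_TR)^{-1}$. Uniformly for bounded $z\in\mathbb C_+$ and deterministic $B,B'$ of bounded norm,*
$$T^{-1}\operatorname{Tr}(\Gamma B)=T^{-1}\operatorname{Tr}(DB)+\mathcal O(T^{-1/6}\eta^{-3}),\tag{7}$$
$$y^*B'\Gamma_0By=T^{-1}\operatorname{Tr}(RB'DB)+\mathcal O(T^{-1/6}\eta^{-3}),\tag{8}$$
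$$1+zm_T=m_T\,T^{-1}\operatorname{Tr}(RD)+O(T^{-1/6}\eta^{-4}).\tag{9}$$

*Proof.* Write $\langle B\rangle=T^{-1}\mathbb E\operatorname{Tr}(\Gamma B)$. By (3) and (5), $\Gamma-\Gamma_0$ has rank at most one and norm at most $C/\eta$. Deleting or replacing any row therefore changes $\operatorname{Tr}(\Gamma B)$ by at most $C/\eta$. McDiarmid's inequality, and then Lemma 1 conditionally on the other rows, give
$$T^{-1}\operatorname{Tr}(\Gamma B)=\langle B\rangle+\mathcal O(T^{-1/2}\eta^{-1}),\qquad y^*B'\Gamma_0By=\langle BRB'\rangle+\mathcal O(T^{-1/6}\eta^{-1}).$$
Use (6) with $f(M)=Q$, then (4) and $|\beta|\le1/\eta$:
$$T^{-1}\operatorname{Tr}B-\langle B\rangle=c_T\mathbb E[\beta\,y^*\Gamma_0By]=c_Tm_T\langle BR\rangle+O(\|B\|T^{-1/6}\eta^{-2}).$$
As $M\ge0$, we have $\Im(zm_T)\ge0$, and so $\|D\|\le|z|/\eta$. Replacing $B$ by $BD$ yields $\langle B\rangle=T^{-1}\operatorname{Tr}(DB)+O(T^{-1/6}\eta^{-3})$. This proves (7) and (8). Inserting (8) into the second identity of (4) and taking expectations gives (9). ∎

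### 3.3. Limiting distribution

Define
$$\mathbf x(m)=-\frac1m+\int\frac{t}{1+cmt}\,\nu(dt),\qquad\kappa(m)=c\int\Big|\frac{mt}{1+cmt}\Big|^2\nu(dt).$$
Equation (1) reads $\mathbf x(m)=z$, and
$$\Im\mathbf x(m)=(1-\kappa(m))\,\Im m/|m|^2.\tag{10}$$
Every solution in $\mathbb C_+$ thus has $\kappa(m)<1$. Subtracting the equations for two distinct solutions would give
$$1=c\int\frac{m_1t}{1+cm_1t}\,\frac{m_2t}{1+cm_2t}\,\nu(dt),$$
which contradicts the Cauchy–Schwarz inequality. So there is at most one solution.

The mean eigenvalue distributions of $M$ have Stieltjes transforms $m_T$. They are tight, since their first moments are $T^{-1}\operatorname{Tr}R$. By (9), the transform of any limit point solves (1). Hence they converge to a probability measure $\mu$ on $[0,\infty)$, and $m_T\to\mathbf m$ locally uniformly on $\mathbb C_+$.

Since $\operatorname{Tr}\Gamma=T-N-z\operatorname{Tr}Q$, estimate (7) gives $N^{-1}\operatorname{Tr}Q-m_T=\mathcal O(T^{-1/6})$ for fixed $z$. The Borel–Cantelli lemma on a countable dense set of $z$ gives the a.s. weak convergence. The next lemma completes part (i).

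**Lemma 3.** *Let $\mathcal D$ be the set of real $m\ne0$ such that $1+cmt\ne0$ on $\operatorname{supp}(\nu)$ and $\kappa(m)<1$. A real $x$ lies outside $\operatorname{supp}(\mu)$ if and only if $x=\mathbf x(m)$ for some $m\in\mathcal D$. In that case $m=\mathbf m(x)$. The support of $\mu$ is compact.*

*Proof.* Let $x\notin\operatorname{supp}(\mu)$. Then $\mathbf m$ is analytic near $x$, $m=\mathbf m(x)$ is real, and $\mathbf m'(x)>0$. Also $m\ne0$, because $\mathbf x$ has a pole at zero.

As $x'$ ranges over a small open interval around $x$, the point $s=-1/(c\mathbf m(x'))$ fills a bounded open interval $J\not\ni0$. Fatou's lemma and $\kappa(\mathbf m(x'+i\eta))<1$ give $\int t^2(t-s)^{-2}\nu(dt)\le c$ for $s\in J$. Integrate over $s\in J$. Since $\int_Jt^2(t-s)^{-2}ds=\infty$ for $t\in J$, we get $\nu(J)=0$. Hence $1+cmt\ne0$ on $\operatorname{supp}(\nu)$. Now $\mathbf x(\mathbf m(z))=z$ holds near $x$, and
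$$(1-\kappa(m))/m^2=\mathbf x'(m)=1/\mathbf m'(x)>0.$$

Conversely, let $m\in\mathcal D$. Then $\mathbf x'(m)>0$, so $\mathbf x$ has a local analytic inverse that is real on the real axis and maps points of $\mathbb C_+$ into $\mathbb C_+$. By uniqueness this inverse is $\mathbf m$. Stieltjes inversion shows that $\mu$ vanishes near $\mathbf x(m)$.

Finally, all small negative $m$ lie in $\mathcal D$, and $\mathbf x(m)\to+\infty$ as $m\uparrow0$. So the support is bounded. ∎

### 3.4. Resolvent moments

Fix real numbers $x_T\to x\notin\operatorname{supp}(\mu)$, and set
$$m=\mathbf m(x),\qquad\eta_T=T^{-1/30},\qquad z_T=x_T+i\eta_T.$$

**Lemma 4.** *We have $m_T(z_T)\to m$ and $\Im m_T(z_T)=O(\eta_T)$.*

*Proof.* Define $\mathbf x_T,\kappa_T$ as $\mathbf x,\kappa$, with $(c_T,\nu_T)$ in place of $(c,\nu)$. By Lemma 3 and the hypotheses on $R$, there is $\delta>0$ such that, for large $T$ and $|\omega-m|\le\delta$,
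$$|\omega|\ge\delta,\qquad\|(I+c_T\omega R)^{-1}\|\le1/\delta,\qquad\kappa_T(\omega)\le1-\delta.$$
Let $z=x_T+i\eta$ with $\eta_T\le\eta\le1$, and suppose that $|m_T(z)-m|\le\delta$. Then (9) reads $\mathbf x_T(m_T)=z+O(\eta)$. Taking imaginary parts as in (10) gives
$$|m_T'(z)|\le\Im m_T(z)/\eta\le C_1,$$
where the first inequality holds for every Stieltjes transform.

Given $0<\varepsilon<\delta$, fix $\eta_0\in(0,1]$ with $|\mathbf m(x+i\eta_0)-m|+C_1\eta_0<\varepsilon$. For large $T$, the same holds with $m_T(x_T+i\eta_0)$ in place of $\mathbf m(x+i\eta_0)$. Let $\eta$ decrease from $\eta_0$ to $\eta_T$. The point $m_T(x_T+i\eta)$ moves at speed at most $C_1$ while it is within $\delta$ of $m$, so it never reaches distance $\varepsilon$ from $m$. Both claims follow. ∎

We now come to the main step.

**Lemma 5.** *For every fixed integer $\ell\ge1$,*
$$\mathbb E\,\frac1N\sum_{n=1}^N|\lambda_{n,T}-z_T|^{-2\ell-2}=O(1).$$

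*Proof.* All resolvents are taken at $z_T$, and $\eta=\eta_T$. By exchangeability, the left side equals $\mathbb E\|Q^{\ell+1}e\|^2$. For large $T$, the matrix $(I+cmR)^{-1}$ has bounded norm. Put
$$A=R(I+cmR)^{-1},\qquad\alpha=m\int\frac{t^2}{(1+cmt)^2}\,\nu(dt),$$
so that $cm\alpha=\kappa(m)$. We shall apply $Q^{\ell+1}$ to
$$Z_1=e,\qquad Z_2=VAy,\qquad Z_3=T^{-1/2}VR^{1/2}.$$

*Step 1: the first power.* Lemma 4 gives $\|D-(I+cmR)^{-1}\|\to0$ and $\|\Im D\|=O(\eta)$. Consider the errors in (8) for $(B',B)=(I,I),(I,A),(A,A)$, together with the expectation of the first error over $y$ alone. All four are $\mathcal O(\eta^2)$. Let $\Omega$ be the event that they all have modulus at most $\eta$. By Markov's inequality, $\mathbb P(\Omega^c)$ decays faster than every power of $T$.

The following estimates hold uniformly on $\Omega$. By (4) and (8),
$$1/\beta=y^*\Gamma_0y-z_T=1/m+o(1),\qquad e^*QZ_2=\beta\,y^*\Gamma_0Ay=\alpha+o(1).$$
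By (5), $\|e^*QZ_3\|\le CT^{-1/2}/\eta$. For $B\in\{I,A\}$, (5) and (8) give
$$\|Q_0VBy\|^2=-\eta^{-1}\Im(y^*B\Gamma_0By)\le C.$$
The version of (8) averaged over $y$ gives $\|Q_0Z_3\|_F^2\le C$ in the same way. Since $QZ_j=Q_0Z_j+u\,e^*QZ_j$, we have on $\Omega$
$$\begin{gathered}e^*QZ_1=m+o(1),\qquad e^*QZ_2=\alpha+o(1),\qquad\|e^*QZ_3\|=o(1),\\ \|u\|\le C,\qquad\|QZ_j\|_F\le C\quad(j=1,2,3).\end{gathered}\tag{11}$$

*Step 2: higher powers.* This step is deterministic and takes place on $\Omega$. Let
$$G=Q_0^{\ell+1}V,\qquad\Delta=Q^\ell-Q_0^\ell.$$
Since $Q_0^\ell u=-Gy$, identity (3) gives
$$Q^{\ell+1}Z_j=Q_0^{\ell+1}Z_j-Gy\,(e^*QZ_j)+\Delta\,QZ_j.\tag{12}$$
We show that the last term is of lower order. By telescoping and (3),
$$\Delta=\sum_{k=0}^{\ell-1}Q_0^k(Q-Q_0)Q^{\ell-1-k}=\sum_{k=0}^{\ell-1}(Q_0^ku)(e^*Q^{\ell-k}).$$
For a normal matrix $X$ and $0\le k\le\ell$, Hölder's inequality gives $\|X^kv\|\le\|v\|^{1-k/\ell}\|X^\ell v\|^{k/\ell}$. Apply this to $(X,v)=(Q_0,u)$ and to $(X,v)=(Q,Qe)$. Both vectors are bounded by (11). With $h=\|Gy\|+\|Q^{\ell+1}e\|$, we obtain
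$$\|Q_0^ku\|\le Ch^{k/\ell},\qquad\|e^*Q^{\ell-k}\|=\|Q^{\ell-1-k}Qe\|\le Ch^{(\ell-1-k)/\ell}.$$
Thus $\|\Delta\|\le Ch^{1-1/\ell}$. Now (12) with $j=1$ gives $h\le C\|Gy\|+Ch^{1-1/\ell}$. Consequently
$$h\le C(1+\|Gy\|),\qquad\|\Delta\|\le C(1+\|Gy\|)^{1-1/\ell}.\tag{13}$$

*Step 3: closing the estimate.* The entries are truncated, so all quantities above are bounded by a power of $T$ depending only on $\ell$. Hence $\Omega^c$ contributes $o(1)$ to their second moments. As $G$ is independent of $y$,
$$\sigma^2:=\mathbb E\|Gy\|^2=T^{-1}\mathbb E\operatorname{Tr}(GRG^*).$$
By (13), it suffices to show that $\sigma$ is bounded.

Suppose that $\sigma\to\infty$ along a subsequence. Then (13) and Jensen's inequality give $\mathbb E[\|\Delta\|^2\mathbf 1_\Omega]=o(\sigma^2)$. By (11) and (12),
$$\begin{aligned}Q^{\ell+1}Z_1&=-m\,Gy+E_1,\\Q^{\ell+1}Z_2&=G(A-\alpha I)y+E_2,\\Q^{\ell+1}Z_3&=T^{-1/2}GR^{1/2}+E_3,\end{aligned}\tag{14}$$
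where $\mathbb E\|E_j\|_F^2=o(\sigma^2)$. The three main terms have second moments $O(\sigma^2)$.

Use (6) with $f(\lambda)=|\lambda-z_T|^{-2\ell-2}$ and $B=A$. It reads
$$\mathbb E\operatorname{Tr}\big[(Q^{\ell+1}Z_3)(I+cmR)^{-1}(Q^{\ell+1}Z_3)^*\big]=c_T\,\mathbb E\big[(Q^{\ell+1}Z_1)^*Q^{\ell+1}Z_2\big].$$
Insert (14), bound the errors by Cauchy–Schwarz, and average over $y$:
$$T^{-1}\mathbb E\operatorname{Tr}(GAG^*)=-cm\,T^{-1}\mathbb E\operatorname{Tr}\big(G(A-\alpha I)RG^*\big)+o(\sigma^2).$$
Since $A+cmAR=R$ and $cm\alpha=\kappa(m)$, this says
$$\sigma^2=\kappa(m)\,\sigma^2+o(\sigma^2).$$
But $\kappa(m)<1$ by Lemma 3, a contradiction. ∎

### 3.5. Absence of outliers

Fix $\varepsilon>0$ and let $F=\{x\ge0:\operatorname{dist}(x,\operatorname{supp}(\mu))\ge\varepsilon\}$. Let $\pi_T(x)$ be the probability that $M$ has an eigenvalue within $\eta_T$ of $x$.

If $x_T\to x\in F$, Lemma 5 with $\ell=89$ and Markov's inequality give
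$$\pi_T(x_T)=O(N\eta_T^{180})=O(T^{-5}).$$
The same bound holds if $x_T\to\infty$. Indeed, the matrices $R_T/x_T$ satisfy our hypotheses with $\nu=\mu=\delta_0$, and we apply Lemma 5 to them at the point $1$.

These arguments are valid along subsequences, and every sequence in $F$ has a subsequence of one of the two kinds. Therefore $\sup_{x\in F}\pi_T(x)=O(T^{-5})$.

All eigenvalues are at most $\operatorname{Tr}M\le CT^2$. Cover $F\cap[0,CT^2]$ by $O(T^3)$ intervals of radius $\eta_T$ centered in $F$. The probability that $F$ contains an eigenvalue is then $O(T^{-2})$. The Borel–Cantelli lemma gives part (ii), and Theorem 1 is proved. ∎

## 4. DETECTION, POWER ESTIMATION, AND LOCALIZATION

Throughout this section we assume the model of Section 2.2. The propositions are numbered as in [1].

**Proposition 1.** *The equation*
$$\int_0^1\Big(\frac{m\mathcal S(u)}{1+cm\mathcal S(u)}\Big)^2du=\frac1c$$
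*has a unique solution $m_b$ in $(-(c\max\mathcal S)^{-1},0)$. Moreover, $b=\mathbf x(m_b)>0$ and $\mathbf m(x)\to m_b$ as $x\downarrow b$.*

*Proof.* The equation is $\kappa(m)=1$. On the stated interval, $\kappa$ decreases strictly from $+\infty$ to $0$. The first limit is infinite because $\max\mathcal S-\mathcal S(u)=O(|u-u_0|)$ near a maximizer $u_0$. So $m_b$ exists and is unique, and $(m_b,0)$ is a component of $\mathcal D$.

By Lemma 3, $\mathbf x$ maps this component increasingly onto $(\mathbf x(m_b),\infty)$, which avoids the support. Conversely, $\mathbf m((b,\infty))$ is an interval in $\mathcal D$ with right endpoint $0$, so it lies in $(m_b,0)$. Hence $b=\mathbf x(m_b)\ge-1/m_b>0$ and $\mathbf m(b^+)=m_b$. ∎

### 4.1. Isolated eigenvalues

Let $\mathbf g(z)=\mathbf m(z)(cz\mathbf m(z)+c-1)$. By (1),
$$\mathbf g=-\int\frac{\mathbf m}{1+c\mathbf mt}\,\nu(dt),\qquad\mathbf g'=-\int\frac{\mathbf m'}{(1+c\mathbf mt)^2}\,\nu(dt).$$
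On $(b,\infty)$ we thus have $\mathbf g'<0$, and $\mathbf g$ decreases from $\mathbf g(b^+)=m_b(cbm_b+c-1)$ to zero. Let $q$ be the number of $k$ with $p_k\mathbf g(b^+)>1$. For $k\le q$, let $\rho_k>b$ be the solution of $p_k\mathbf g(\rho_k)=1$.

Set $U=H(H^*H)^{-1/2}$ and complete it to a unitary matrix $[U,U_\perp]$. The block $V_\perp=U_\perp^*Y=U_\perp^*V$ contains only noise. In this basis, the Schur complement of $V_\perp V_\perp^*-z$ in $YY^*-z$ is
$$\Phi_T(z)=-zI_K+U^*Y\Gamma_\perp Y^*U,\qquad\Gamma_\perp=-z(V_\perp^*V_\perp-z)^{-1}.$$

**Lemma 6.** *Almost surely, $\Phi_T\to(I_K-\mathbf gP)/\mathbf m$ locally uniformly on $\mathbb C\setminus[0,b]$.*

*Proof.* Fix $z\in\mathbb C_+$. Lemma 2 used truncation only through Lemma 1, so it holds for untruncated Gaussian entries. The matrix $\Gamma_\perp-\Gamma$ has bounded norm and rank at most $K$. Hence (7) gives, a.s.,
$$T^{-1}\operatorname{Tr}\Gamma_\perp\to-\mathbf g/\mathbf m,\qquad T^{-1}\operatorname{Tr}(\Gamma_\perp R)\to z+1/\mathbf m.$$

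We have $Y^*U=SP^{1/2}(H^*H)^{1/2}+R^{1/2}W^*U$. By Gaussian invariance, the entries of $\sqrt T[S,W^*U]$ are independent, standardized, and independent of $\Gamma_\perp$. Their eighth moments are bounded. Stack them into one vector and apply Lemma 1 with $r=4$. The errors have fourth moments $O(T^{-2})$, so a.s.
$$S^*\Gamma_\perp S\to-(\mathbf g/\mathbf m)I_K,\qquad U^*V\Gamma_\perp V^*U\to(z+1/\mathbf m)I_K,$$
and the cross terms tend to zero. This proves convergence at $z$.

Almost surely, $\|V_\perp\|^2\le\lambda_{1,T}\to b$ and $\|Y^*U\|$ is bounded. So $\Phi_T$ is eventually analytic and uniformly bounded near each compact subset of $\mathbb C\setminus[0,b]$. Vitali's theorem concludes the proof. ∎

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_N$ be the eigenvalues of $YY^*$, with orthonormal eigenvectors $\hat u_1,\dots,\hat u_N$.

**Proposition 2.** *Almost surely, $\hat\lambda_k\to\rho_k$ for $k\le q$, and $\hat\lambda_k\to b$ for each fixed $k>q$.*

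*Proof.* Take $x>b$ different from all $\rho_k$. For large $T$, the block $V_\perp V_\perp^*-x$ is negative definite. By Sylvester's law of inertia, the number of $\hat\lambda_n$ above $x$ equals the number of positive eigenvalues of $\Phi_T(x)$. Since $\mathbf m(x)<0$, Lemma 6 shows that this number is eventually
$$\#\{k:p_k\mathbf g(x)>1\}=\#\{k\le q:\rho_k>x\}.$$
This gives the first claim, and $\limsup\hat\lambda_{q+1}\le b$. Interlacing with the common block $V_\perp V_\perp^*$ gives $\hat\lambda_k\ge\lambda_{k+K,T}$, which tends to $b$ by Theorem 1. ∎

### 4.2. Source detection

Fix $L\ge K$ and put $\hat\lambda_0=\rho_0=\infty$. Let $\hat q$ be the largest $k\in\{0,\dots,L\}$ with $\hat\lambda_k/\hat\lambda_{k+1}>1+\varepsilon$.

**Proposition 3.** *If $0<\varepsilon<\rho_q/b-1$, then $\hat q=q$ a.s. for all large $T$.*

*Proof.* By Proposition 2, the ratio tends to $\rho_q/b$ for $k=q$ and to $1$ for $q<k\le L$. ∎

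We fix such an $\varepsilon$ from now on.

### 4.3. Power estimation

Define
$$\hat m(z)=\frac1{N-\hat q}\sum_{n>\hat q}\frac1{\hat\lambda_n-z},\qquad\hat g(z)=\hat m(z)(cz\hat m(z)+c-1).$$

**Proposition 4.** *For $k\le q$, we have $1/\hat g(\hat\lambda_k)\to p_k$ a.s.*

*Proof.* By interlacing and Theorem 1, the empirical distribution of $(\hat\lambda_n)_{n>q}$ converges to $\mu$. By Proposition 2, its support lies in $[0,b+o(1)]$. So $\hat m\to\mathbf m$, $\hat g\to\mathbf g$, and $\hat g'\to\mathbf g'$ locally uniformly on $\mathbb C\setminus[0,b]$. In particular, $\hat g(\hat\lambda_k)\to\mathbf g(\rho_k)=1/p_k$. ∎

### 4.4. Localization

Let $\Pi$ be the orthogonal projector on the span of $a_T(\theta_1),\dots,a_T(\theta_q)$. The weight used in [1] is $\zeta=\hat g'/(\hat m\hat g)$. Put $\hat\Pi=\sum_{k\le\hat q}\zeta(\hat\lambda_k)\hat u_k\hat u_k^*$.

**Proposition 5.** *For each $\theta\in[-\pi/2,\pi/2]$, we have $a_T(\theta)^*(\hat\Pi-\Pi)a_T(\theta)\to0$ a.s.*

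*Proof.* The case $q=0$ follows from Proposition 3, so let $q\ge1$. For $\rho\in\{\rho_1,\dots,\rho_q\}$, let $\hat E_\rho$ be the spectral projector of $YY^*$ for the eigenvalues tending to $\rho$. We have $U^*(YY^*-z)^{-1}U=\Phi_T(z)^{-1}$. Integrating over a small circle around $\rho$ and using Lemma 6,
$$U^*\hat E_\rho U\to-\frac1{2\pi i}\oint\mathbf m\,(I_K-\mathbf gP)^{-1}dz=\frac{\mathbf m(\rho)\mathbf g(\rho)}{\mathbf g'(\rho)}\operatorname{diag}\big(\mathbf 1_{p_k\mathbf g(\rho)=1}\big).$$
By the preceding proof, the corresponding weights $\zeta(\hat\lambda_k)$ tend to the reciprocal of this scalar factor. Hence $U^*\hat\Pi U\to J:=\operatorname{diag}(\mathbf 1_{k\le q})$. Since $H^*H\to I_K$, we also have $\|UJU^*-\Pi\|\to0$.

As $\|\hat\Pi\|$ is bounded, it remains to show that $\hat\Pi a_\perp\to0$, where $a_\perp=(I-UU^*)a_T(\theta)$. Fix $x\in(b,\rho_q)$. Let $\hat E$ be the spectral projector of $YY^*$ on $(x,\infty)$, replaced by zero if its rank exceeds $K$. Almost surely, $\hat\Pi=\hat\Pi\hat E$ for large $T$.

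The law of $Y$ is invariant under left multiplication by unitary matrices that fix the columns of $U$. So $\|\hat Ea_\perp\|$ has the law of $\|a_\perp\|\,\|\hat Ev\|$, where $v$ is independent of $Y$ and uniform on the unit sphere of the range of $U_\perp$. Since $\mathbb E|w^*v|^4\le2/(N-K)^2$ for every unit vector $w$,
$$\mathbb E\|\hat Ea_\perp\|^4\le2K^2/(N-K)^2.$$
This is summable in $T$, so $\hat Ea_\perp\to0$ a.s. ∎

## 5. CONCLUSIONS

Theorem 1 of [1] has been proved under its original hypotheses, including inner gaps and a gap at the origin. The limiting distribution and the absence of outliers come from the same identity (6), applied first to the resolvent and then to its powers. The inequality $\kappa<1$, which characterizes the complement of the support, also keeps those powers bounded. For the Gaussian ARMA model with non-aliased sources, removing $K$ rows instead of one gives the detection, power, and localization results.
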